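# DESCENT FROM LEAST SQUARES WITH GAUSSIAN MEASUREMENTS: AN EXACT THRESHOLD AT SUBLINEAR SPARSITY AND A COLLAPSE AT HIGH NON-CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projected generalized gradient method of Chen and Gu minimizes a weakly convex penalty, starting from the least squares solution. Its existing guarantees apply only where basis pursuit already succeeds, yet in experiments it first gains from non-convexity and then breaks down. This paper proves both effects for $M$ noiseless Gaussian measurements of a $K$-sparse signal $x^*\in\mathbb R^N$, with $K=o(N)$ and vanishing step size. On bounded time intervals the trajectory follows an explicit $K$-dimensional gradient flow. For a fixed concave, weakly convex penalty and i.i.d. amplitudes of finite variance, exact recovery in bounded time has a sharp transition at $M=2\theta^*K\ln(N/K)$. The constant $\theta^*$ is explicit and non-increasing in the non-convexity. For Gaussian amplitudes the minimax concave penalty attains $\theta^*\approx0.214$, against $1$ for basis pursuit. On the other hand, suppose the non-convexity of that penalty exceeds $\sqrt M/\|x^*\|_2$ by a sufficiently large fixed power of $\ln N$, and $N/M$ exceeds the same power. Then, with high probability, the trajectory stays near the origin forever.

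***Index Terms*—** Sparse recovery, weak convexity, least squares initialization, gradient flow, phase transition.

## 1. INTRODUCTION

Let $x^*\in\mathbb R^N$ have support $T$ of size $K\ge1$, and let it be observed through

$$y=Ax^*,\qquad A\in\mathbb R^{M\times N}.\tag{1}$$

When $A$ is Gaussian and $K\ll N$, basis pursuit (BP) needs about $2K\ln(N/K)$ measurements [3]. A common way to use fewer is to run a local method on

$$\min J(x)\ \text{ subject to }\ y=Ax,\tag{2}$$

with a non-convex penalty $J$ and the least squares (LS) solution $A^\dagger y$ as the starting point.

Chen and Gu [1, 2] analyzed this procedure for the projected generalized gradient (PGG) method and its variant with approximate projections (APGG). They proved convergence when the null space constant of $J$ is below one and $J$ is mildly non-convex. However, that constant equals the one of the $\ell_1$ norm [2, Theorem 2], so BP already recovers every signal covered by the guarantee. Their experiments show more: the recoverable sparsity rises with the non-convexity and then drops abruptly. They predicted a critical non-convexity separating the two regimes [1, Section 3].

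> **Question.** *How many measurements does descent from the LS solution need for a given penalty and signal, and how much non-convexity can it tolerate?*

This paper treats noiseless Gaussian measurements, sublinear sparsity, and the limit of small step size.

> **Answer.** *For a fixed penalty and amplitude law, recovery in bounded time needs asymptotically $2K_F\ln(N/K)$ measurements. Here $K_F\le K$ is an explicit effective sparsity, non-increasing in the non-convexity. For the minimax concave penalty and $N/M$ at least polylogarithmic, the tolerable non-convexity is $\sqrt M/\|x^*\|_2$ up to powers of $\ln N$.*

Both parts come from the coordinates outside $T$. Starting from the LS solution, they carry the unexplained part of $y$ on many small entries. The $\ell_1$ cost of these entries is proportional to the Euclidean error on $T$, and this cost pulls the solution toward $x^*$. If the penalty flattens too early, the same entries reach its flat part and the pull disappears.

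**Relation to prior work:** The local argument of [1, 2] was developed for general sharp, weakly convex functions in [4], and it is used here for the last stage of convergence. Guarantees for non-convex regression under restricted eigenvalue conditions [5, 6] do not identify the leading constant in $M$. Two-step reweighted $\ell_1$ minimization improves strictly on BP for certain amplitude laws [7], but the bound there is not an exact threshold. Exact thresholds beyond BP have been obtained for message passing algorithms [8, 9, 13] and by statistical physics methods [10–12]. None of these works describes the PGG trajectory. The limiting constant in Corollary 1 agrees with the one given by state evolution for Bayesian message passing at sublinear sparsity [13], an algorithm that uses the amplitude law.

Several tools are borrowed. Lemma 1 follows from Gordon's inequalities [17] and contains a sharp form of the quotient property [14]; see also [15]. The reduced objective (9) is a non-convex version of the square-root lasso [16]. Theorem 1 uses the variational inequality method for gradient flows [18, 19], and Lemma 3 uses Rademacher–Menshov chaining.

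## 2. SPARSENESS MEASURES AND THE PGG FLOW

This section introduces the penalties, the dynamics, and the effective sparsity. All proofs are given in Section 4. Throughout, $A$ has i.i.d. $\mathcal N(0,1)$ entries, $A_V$ is its submatrix with columns in $V$, and $\Pi$ is the orthogonal projector onto its null space. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

### 2.1. Penalties

**Definition 1.** *A penalty has non-convexity $\beta\ge0$ if $J(x)=\sum_iF(x_i)$ with $F(t)=\int_0^{|t|}f$, where $f:[0,\infty)\to[0,1]$ is non-increasing and $\beta$-Lipschitz, and $f(0)=1$.*

All six measures in [1, Table 1] have this form after division by $\alpha_F$, with $\beta=-2\rho/\alpha_F$. The sixth is the minimax concave penalty (MCP) [20], for which $f(t)=(1-\beta t)_+$.

Set $\partial F(0)=[-1,1]$. The function $J+\frac\beta2\|\cdot\|^2$ is convex. Hence, for $\xi\in\partial J(x)$ and $\xi'\in\partial J(x')$,

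$$J(x')\ge J(x)+\langle\xi,x'-x\rangle-\tfrac\beta2\|x'-x\|^2,\qquad \langle\xi-\xi',x-x'\rangle\ge-\beta\|x-x'\|^2.\tag{3}$$

Also, $\|x\|_1-\frac\beta2\|x\|^2\le J(x)\le\|x\|_1$.

### 2.2. The PGG Flow

Let $\|I-AA^{\rm T}B\|\le\zeta<1$. APGG with step size $\kappa$ starts from $x^0=A^{\rm T}By$ and iterates

$$x^{n+1}=A^{\rm T}By+(I-A^{\rm T}BA)(x^n-\kappa\xi^n),\qquad \xi^n\in\partial J(x^n).$$

Its small-step limit is the *PGG flow*

$$\dot x\in-\Pi\,\partial J(x),\qquad x(0)=A^\dagger y.\tag{4}$$

This is the gradient flow of a weakly convex function on an affine space. By [18, 19], such a flow exists for all time, is unique, and is locally Lipschitz. Its right derivative is the admissible velocity of least norm, and

$$\tfrac{d}{dt}J(x)=-\|\dot x\|^2,\qquad \|\dot x(t)\|\le e^{\beta(t-t')}\|\dot x(t')\|\quad(t\ge t').\tag{5}$$

Differential relations are understood to hold almost everywhere.

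**Proposition 1.** *For a fixed instance, any $\zeta<1$, and any $t>0$, one has $\|x^{\lfloor t/\kappa\rfloor}-x(t)\|=O(\sqrt\kappa)$ as $\kappa\to0$.*

### 2.3. Effective Sparsity

**Definition 2.** *For $a\ge0$ and $r>0$, let $\phi(a,r)=\min\{u\ge0:u+rf(u)\ge a\}$. With $a_i=|x_i^*|$, define*

$$\Theta(r)=\sum_{i\in T}\Big(\frac{a_i-\phi(a_i,r)}r\Big)^2,\qquad K_F=\sup_{r>0}\Theta(r).\tag{6}$$

The point $u=(a-rf(a))_+$ is admissible in the definition of $\phi$, and $a-\phi\le rf(\phi)\le r$. Therefore

$$\min\{f(a),a/r\}\le\frac{a-\phi(a,r)}r\le\min\{1,\ a/r,\ f(a)+\beta r\}.\tag{7}$$

In particular, $\sum_{i\in T}f(a_i)^2\le K_F\le K$. For the $\ell_1$ norm, $K_F=K$.

## 3. MAIN CONTRIBUTIONS

Write

$$R=\|x^*\|,\qquad L=\ln\frac NM,\qquad s=\frac M{2L},\qquad \epsilon=\Big(\frac KM\Big)^{1/4}+L^{-1/4}.$$

Lemma 1 describes the null space, and Lemma 2 studies a deterministic reduced flow. Theorem 1 links that flow to (4). Theorems 2 and 3 then give the recovery threshold, and Theorem 4 gives the collapse.

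**Lemma 1.** *Fix $T$, and let $\epsilon$ be below an absolute constant. With probability at least $1-4e^{-c\sqrt M}$, where $c>0$ is absolute, the following hold.*

*1) Every $h\in\ker A$ satisfies $\|h_{T^c}\|_1\ge(1-\epsilon)\sqrt s\,\|h\|$.*

*2) Every $v$ supported on $T$ satisfies $\|A^\dagger Av\|_1\le2\sqrt M\|v\|$, and there is a vector $z$ supported on $T^c$ with*

$$Az=Av,\qquad \|z\|_1\le(1+\epsilon)\sqrt s\,\|v\|,\qquad \|z\|\le L^{-1/2}\|v\|.\tag{8}$$

Thus an error $v$ on the support costs about $\sqrt s\|v\|$ off the support. This suggests the *reduced flow* on $\mathbb R^T$:

$$\dot u\in-\partial\Phi(u),\qquad u(0)=0,\qquad \Phi(u)=J(u)+\sqrt s\,\|u-x^*\|.\tag{9}$$

**Lemma 2.** *Let $r(t)=\|u(t)-x^*\|/\sqrt s$.*

*1) $\|u(t)-x^*\|\le R$ for all $t$, and $\int_0^\infty\|\dot u\|^2\le\sqrt sR$.*

*2) If $\Theta(r_0)>s$, then $r(t)>r_0$ for all $t$.*

*3) For every $k>1$, whenever $r(t)>0$,*

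$$\|\dot u\|^2\ge(1-1/k)^2\big(s-k^2\Theta(kr(t))\big).\tag{10}$$

**Theorem 1.** *On the event of Lemma 1, for every non-zero $x^*$ supported on $T$ and every penalty in Definition 1,*

$$\|x(t)-u(t)\|^2\le8\epsilon\Big(1+\frac{t\sqrt s}R\Big)e^{3\beta t}R^2,\tag{11}$$

*as long as the right-hand side is less than $R^2$.*

**Theorem 2.** *For each $\delta\in(0,1]$ there is $\epsilon_0>0$ with the following property. Suppose that $\epsilon\le\epsilon_0$, that the event of Lemma 1 occurs, and that*

$$M\ge2(1+\delta)K_F\ln\frac NM,\qquad \beta R\le10^{-3}\delta^3\sqrt s\,\ln\frac1\epsilon.\tag{12}$$

*Then $x(t)=x^*$ for all $t\ge160\,\delta^{-3}R/\sqrt s$. Moreover, for this instance and any $\zeta<1$, APGG satisfies $\limsup_n\|x^n-x^*\|=O(\kappa)$ as $\kappa\to0$.*

The first condition in (12) is asymptotically exact. To state this, let the non-zero entries of $x^*$ be i.i.d. copies of a variable $X$ with $\mathbb P(X=0)=0$ and $\mathbb EX^2<\infty$, and let $x^*$ be independent of $A$. Put

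$$\theta(r)=\mathbb E\Big(\frac{|X|-\phi(|X|,r)}r\Big)^2,\qquad \theta^*=\sup_{r>0}\theta(r).$$

**Theorem 3.** *Fix the penalty and the law of $X$. Let $K\to\infty$, $N/K\to\infty$, and $M/(2K\ln(N/K))\to\vartheta\in(0,\infty)$. The following hold with probability tending to one, with constants $t_*,c>0$ that do not depend on the dimensions.*

*1) If $\vartheta>\theta^*$, then $x(t)=x^*$ for all $t\ge t_*$.*

*2) If $\vartheta<\theta^*$, then $\|x(t)-x^*\|\ge cR$ for all $t\le c\ln\ln(N/K)$.*

*3) In case 2), let $r^*=\sup\{r:\theta(r)\ge\vartheta\}$. If $\beta r^*<1$ and $\theta>\vartheta$ on some interval $[r_1,r^*)$ with $0<r_1<r^*$, then $\|x(t)-x^*\|\ge cR$ for all $t\ge0$.*

The next corollary concerns the family $J(bx)/b$ of [1], in which $f(t)$ is replaced by $f(bt)$. Define

$$\theta_\infty=\sup_{r>0}\ r^{-2}\,\mathbb E\big[X^2;\,|X|\le r\big].$$

**Corollary 1.** *1) The threshold $\theta^*$ is non-increasing in $b$ and lies in $[\theta_\infty,1]$. If $f(\infty)=0$, it tends to $\theta_\infty$ as $b\to\infty$.*

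*2) If $f<1$ on $(0,\infty)$, then $\theta^*<1$ exactly when $|X|$ is not almost surely constant.*

*3) For MCP, $\theta^*=\theta_\infty$ as soon as $\mathbb P(|X|<1/\beta)\le\theta_\infty$.*

For standard Gaussian amplitudes, $\theta_\infty=\max_v\mathbb P(\chi_3^2\le v)/v\approx0.214$, while $\mathbb P(|X|<1/4)<0.2$. Hence MCP with any fixed $\beta\ge4$ has its transition at $M\approx0.428\,K\ln(N/K)$. BP needs about $4.67$ times as many measurements.

The gain cannot persist when $\beta$ grows quickly with the dimension.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $J$ be MCP, let $x^*$ be any vector independent of $A$, and suppose that*

$$N\ge M(\ln N)^{C_0},\qquad \beta R\ge\sqrt M(\ln N)^{C_0}.\tag{13}$$

*Then, with probability tending to one as $M\to\infty$,*

$$\sup_{t\ge0}\|x(t)\|\le R/\ln N.$$

In this regime the relative error stays close to one forever, even for $K=1$. When there are enough measurements, Theorems 2 and 4 therefore place the critical non-convexity of MCP at $\sqrt M/R$, up to powers of $\ln N$. For comparison, the sufficient condition in [2, Theorem 3] requires $\beta R=O(1)$ here.

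## 4. PROOFS

Below, $C$ and $c$ denote positive constants that may change from line to line.

### 4.1. Proof of Proposition 1

Let $\bar x^n$ be the projection of $x^n$ onto $\{x:Ax=y\}$. Then $\bar x^0=A^\dagger y$ and $\bar x^{n+1}=\bar x^n-\kappa\Pi\xi^n$. The residual obeys

$$y-Ax^{n+1}=(I-AA^{\rm T}B)(y-Ax^n+\kappa A\xi^n),$$

so $\|x^n-\bar x^n\|=O(\zeta^n+\kappa)$, as in [1, Theorem 1].

Let $\bar x(t)$ interpolate the points $\bar x^n$ linearly at the times $n\kappa$. On the $n$th interval, (3) gives

$$\tfrac12\tfrac d{dt}\|\bar x-x\|^2\le\beta\|x^n-x\|^2+2\sqrt N\|\bar x-x^n\|\le2\beta\|\bar x-x\|^2+O(\zeta^n+\kappa).$$

The last term has integral $O(\kappa)$ over any bounded interval. Gronwall's inequality finishes the proof. ∎

### 4.2. Proof of Lemma 1

Let $g$ be a standard Gaussian vector and $w(\mathcal S)=\mathbb E\sup_{h\in\mathcal S}\langle g,h\rangle$. Gordon's inequalities [17] state that

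$$\mathbb E\min_{h\in\mathcal S}\|Ah\|\ge\sqrt{M-1}-w(\mathcal S),\qquad \mathbb E\min_{\|q\|=1}\max_{z\in\mathcal C}\langle q,Az\rangle\ge w(\mathcal C)-b\sqrt M.$$

Here $\mathcal S$ is a compact subset of the unit sphere, and $\mathcal C$ is a compact subset of the ball of radius $b$. The two minima are $1$-Lipschitz and $b$-Lipschitz in $A$, so Gaussian concentration applies.

*Part 1.* Take $\mathcal S=\{h:\|h\|=1,\ \|h_{T^c}\|_1\le(1-\epsilon)\sqrt s\}$. On this set,

$$\langle g,h\rangle\le\sqrt{2L}\,\|h_{T^c}\|_1+\Big(\|g_T\|^2+\sum_{i\notin T}(|g_i|-\sqrt{2L})_+^2\Big)^{1/2}.$$

Since $\mathbb E(|g_i|-\sqrt{2L})_+^2\le e^{-L}L^{-3/2}$, it follows that $w(\mathcal S)\le(1-\epsilon+\epsilon^2)\sqrt M$. Thus $\mathcal S$ misses $\ker A$, except with probability at most $e^{-\epsilon^2M/8}$. Note that $\epsilon^2M\ge\sqrt M$.

*Part 2.* Take $\mathcal C=\{z\in\mathbb R^{T^c}:\|z\|_1\le1,\ \|z\|_\infty\le1/M\}$, for which $b=M^{-1/2}$. Choose $M$ disjoint groups of $\lfloor(N-K)/M\rfloor$ indices in $T^c$, and select the largest $|g_i|$ in each. This gives $w(\mathcal C)\ge\sqrt{2L}-1$ for large $L$.

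Hence, except with probability $e^{-M/2}$, the convex set $A\mathcal C$ contains the ball of radius $\sqrt{2L}-3$. The standard singular value bounds give $\|A_T\|\le(1+\epsilon/2)\sqrt M$ and $\sigma_{\min}(A)\ge0.9\sqrt N$ with the required probability.

Consequently $Av\in(1+\epsilon)\sqrt s\|v\|\,A\mathcal C$, which gives (8). Finally,

$$\|A^\dagger Av\|_1\le\sqrt N\|Av\|/\sigma_{\min}(A)\le2\sqrt M\|v\|.\qquad∎$$

### 4.3. Proof of Lemma 2

By symmetry assume $x^*=a\ge0$. When $u\ne a$,

$$\dot u=w-\xi,\qquad w=(a-u)/r(t),\qquad \|w\|^2=s,\qquad \xi\in\partial J(u).$$

*Part 1.* A coordinate increases when $u_i<0$ and decreases when $u_i>a_i$. Hence $0\le u\le a$. The integral bound follows from $\frac d{dt}\Phi=-\|\dot u\|^2$, $\Phi\ge0$, and $\Phi(0)=\sqrt sR$.

*Part 2.* Put $\bar u_i=\phi(a_i,r_0)$. Then $\|a\|\ge\|a-\bar u\|>r_0\sqrt s$. As long as $r(t)\ge r_0$, any coordinate with $u_i>\bar u_i$ satisfies

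$$\dot u_i\le(a_i-\bar u_i)/r_0-f(u_i)\le f(\bar u_i)-f(u_i)\le\beta(u_i-\bar u_i).$$

Gronwall's inequality gives $u\le\bar u$ during that period. Therefore $r(t)\ge\|a-\bar u\|/\sqrt s>r_0$, and the period never ends.

*Part 3.* If $w_i\le kf(u_i)$, then $u_i\ge\phi(a_i,kr(t))$. Such indices contribute at most $k^2\Theta(kr(t))$ to $\|w\|^2$. Every other index has $\dot u_i\ge w_i-f(u_i)\ge(1-1/k)w_i$. ∎

### 4.4. Proof of Theorem 1

Let $d=x-u$. At each time, take $z$ from (8) with $v=x^*-u$. The point $p=u+z$ is feasible, $\|z\|\le R/\sqrt L$, and $J(p)\le\Phi(u)+\epsilon\sqrt sR$. Since $x-p\in\ker A$, (3) gives

$$\langle\dot x,d-z\rangle\le\Phi(u)-J(x)+\epsilon\sqrt sR+\tfrac\beta2\|d-z\|^2.\tag{14}$$

Weak convexity of $\Phi$ gives

$$-\langle\dot u,d\rangle\le\Phi(x_T)-\Phi(u)+\tfrac\beta2\|d_T\|^2.$$

Lemma 1.1), applied to $x-x^*$, gives

$$J(x)\ge\Phi(x_T)-\epsilon\sqrt s\,\|x_T-x^*\|-\tfrac\beta2\|d_{T^c}\|^2.$$

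Combine these three inequalities. While $\|d\|\le R$, the result is

$$\tfrac d{dt}\|d\|^2\le3\beta\|d\|^2+6\epsilon\sqrt sR+2\beta R^2/L+2R\|\dot x\|/\sqrt L.$$

The LS solution has the least norm among feasible points, so $\|d(0)\|\le R/\sqrt L$. Also $J(x(0))\le2\sqrt MR$, so (5) yields

$$\int_0^t\|\dot x\|\le(2t\sqrt MR)^{1/2}.\tag{15}$$

With $\tau=t\sqrt s/R$, Gronwall's inequality now gives

$$\|d(t)\|^2\le e^{3\beta t}R^2\big(2/L+6\epsilon\tau+3.4L^{-1/4}\sqrt\tau\big)\le8\epsilon(1+\tau)e^{3\beta t}R^2.$$

By continuity, $\|d\|\le R$ persists while this bound is below $R^2$. ∎

### 4.5. Proof of Theorem 2

Since $s\ge(1+\delta)K_F$, inequality (10) with $k=1+\delta/5$ gives $\|\dot u\|^2\ge\delta^3s/144$ whenever $u\ne x^*$. By Lemma 2.1), $u$ reaches $x^*$ at a time $t_1\le144\delta^{-3}R/\sqrt s$.

By (12), $e^{3\beta t_1}\le\epsilon^{-1/2}$. Theorem 1 then shows that $h=x-x^*$ satisfies $\|h(t_1)\|^2\le1160\,\delta^{-3}\sqrt\epsilon R^2$. For small $\epsilon_0$, this implies $\|h(t_1)\|\le R$ and $\beta\|h(t_1)\|\le\delta\sqrt s/32$.

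For $h\in\ker A$, choose $\xi^*\in\partial J(x^*)$ equal to $\operatorname{sign}(h)$ on $T^c$. By (7), $\|\xi_T^*\|^2\le K_F$. For $\epsilon\le\delta/8$, Lemma 1.1) gives

$$\langle\xi^*,h\rangle\ge\big((1-\epsilon)\sqrt s-\sqrt{K_F}\big)\|h\|\ge\tfrac\delta8\sqrt s\,\|h\|.\tag{16}$$

By (3), $\frac d{dt}\|h\|\le-\frac\delta8\sqrt s+\beta\|h\|$ whenever $h\neq0$. Hence $h$ reaches zero within a further time $16R/(\delta\sqrt s)$, and it stays there.

For APGG, put $h^n=\bar x^n-x^*$. By Section 4.1, there is an index $n_1$ of order $1/\kappa$ such that $\|h^{n_1}\|=O(\sqrt\kappa)$ and $\|x^n-\bar x^n\|=O(\kappa)$ for all $n\ge n_1$. In a fixed neighborhood of $x^*$, (3) and (16) give $\langle\xi^n,h^n\rangle\ge c\|h^n\|-O(\kappa)$. Therefore

$$\|h^{n+1}\|^2\le\|h^n\|^2-2c\kappa\|h^n\|+O(\kappa^2).$$

The iterates stay in that neighborhood, and $\limsup_n\|h^n\|=O(\kappa)$. ∎

### 4.6. Proofs of Theorem 3 and Corollary 1

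All limits here are in probability. The assumptions give $s/K\to\vartheta$, $R^2/K\to\mathbb EX^2$, and $\epsilon=O((\ln(N/K))^{-1/4})$.

The map $r\mapsto a-\phi(a,r)$ is non-decreasing and right-continuous. Hence $r^2\Theta(r)$ is non-decreasing, and $\theta$ is upper semicontinuous. Apply the law of large numbers on a fine geometric grid, and use (7) near $0$ and $\infty$. For every $r_0\ge0$, this gives

$$\sup_{r>r_0}\Theta(r)/K\to\sup_{r>r_0}\theta(r).\tag{17}$$

*Part 1* follows from (17) and Theorem 2.

*Part 2.* Choose $r_0$ with $\theta(r_0)>\vartheta$. Lemma 2.2) gives $\|u(t)-x^*\|>r_0\sqrt s$ for all $t$. For small $c$, the right-hand side of (11) is $o(R^2)$ throughout $t\le c\ln\ln(N/K)$.

*Part 3.* The proof constructs an energy barrier around $x^*$. For $\beta r<1$, define

$$\mathcal E(r)=\min_{v\in\mathbb R^T}\Big\{J(v)+\frac{\|v-x^*\|^2}{2r}+\frac{sr}2\Big\}.\tag{18}$$

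The objective is $(1/r-\beta)$-strongly convex, and its minimizer has magnitudes $\phi(a_i,r)$. Thus $\mathcal E'=(s-\Theta)/2$. It follows that $\mathcal E/K$ is uniformly Lipschitz and that $(\mathcal E(r_1)-\mathcal E(r^*))/K\to4\Delta$ for some $\Delta>0$.

Let $x$ be feasible with $\|x-x^*\|=r_1\sqrt s$. Lemma 1.1) and $\beta<1/r_1$ give

$$J(x)\ge J(x_T)+(1-\epsilon)sr_1-\frac{\|x_{T^c}\|^2}{2r_1}\ge\mathcal E(r_1)-\epsilon sr_1\ge\mathcal E(r^*)+3\Delta K.\tag{19}$$

It remains to show that the flow falls below this level while still outside the sphere.

Fix a small $\delta>0$ with $r^*-\delta>r_1$. By Lemma 2.2), $r(t)>r^*-\delta$ for all $t$. By upper semicontinuity, $\sup_{r\ge r^*+\delta}\theta(r)<\vartheta$. Hence (17) and (10), with $k$ close to one, give $\|\dot u\|^2\ge c_\delta K$ whenever $r(t)\ge r^*+\delta$.

By Lemma 2.1), there is a bounded time $t_2$ at which $\|\dot u\|^2<\min\{c_\delta,\delta\}K$. At that time $|r(t_2)-r^*|\le\delta$. For $r=r(t_2)$, the objective in (18) has value $\Phi(u(t_2))$ and subgradient $-\dot u(t_2)$ at $u(t_2)$. Strong convexity therefore gives

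$$\Phi(u(t_2))\le\mathcal E(r(t_2))+O(\delta K)\le\mathcal E(r^*)+\Delta K.$$

The left-hand side of (14) equals $\frac12\frac d{dt}\|d\|^2+\langle\dot u,d\rangle-\langle\dot x,z\rangle$. By (11), (15), and Lemma 2.1), its integral over $[t_2,t_2+1]$ is $o(K)$. Both energies are non-increasing, so

$$J(x(t_2+1))\le\mathcal E(r^*)+2\Delta K.$$

Up to that time, Theorem 1 keeps $x(t)$ outside the sphere. Afterwards, (19) prevents it from reaching the sphere. ∎

*Proof of Corollary 1.* Write $w=(a-\phi(a,r))/r$. Lowering $f$ raises $\phi$, which proves monotonicity. For $a\le r$ one has $w=a/r$, so $\theta^*\ge\theta_\infty$.

For $a>kr$ with $k>1$, one has $\phi\ge a-r\ge(1-1/k)a$. Hence

$$\theta^*\le k^2\theta_\infty+\mathbb Ef\big(b(1-1/k)|X|\big)^2.$$

Letting $b\to\infty$ and then $k\downarrow1$ proves part 1.

If $f<1$ on $(0,\infty)$, then $w=1$ exactly when $a=r$. Moreover, $\theta(0+)=\mathbb Ef(|X|)^2<1$ and $\theta(\infty)=0$. Upper semicontinuity now gives part 2.

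For MCP, $w=0$ whenever $a>r$ and $a\ge1/\beta$. Thus $\theta(r)\le\theta_\infty$ for $r\ge1/\beta$, and $\theta(r)\le\mathbb P(|X|<1/\beta)$ for $r<1/\beta$. This proves part 3. ∎

### 4.7. A Trapping Lemma

From now on $J$ is MCP and $\ell=\ln N$. Multiplying $x$ and $t$ by $\beta$ reduces the problem to $\beta=1$. Then $f(t)=(1-t)_+$, and $F(t)=1/2$ for $|t|\ge1$.

A union bound shows that, with probability tending to one,

$$\|A_V\|\le\sqrt M+3\sqrt{|V|\ell}\quad\text{for all }V.\tag{20}$$

Splitting a vector into blocks of $\lceil M/\ell\rceil$ entries, in decreasing order of magnitude, then gives

$$\|Av\|\le4\sqrt M\|v\|+8\sqrt\ell\,\|v\|_1\quad\text{for all }v.\tag{21}$$

The flat part of $F$ provides no energy barrier. The difficulty is to exclude a cascade in which coordinates leave it one after another.

**Lemma 3.** *Assume (20), and let $N$ be large. Let $\eta\in(0,1]$ and $S=\{i:|x_i(t_0)|\ge1+\eta\}$. Suppose that*

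$$A_SA_S^{\rm T}\succeq nI,\qquad J(x_{S^c}(t_0))\le m,\qquad \|\dot x(t_0)\|^2\le m,\qquad M\le m\le\eta n/\ell^4.$$

*Then $\|x(t)-x(t_0)\|\le C\sqrt m$ for all $t\ge t_0$, with $C$ absolute.*

*Proof.* Write $\dot x=-\xi+A^{\rm T}\lambda$ with $\xi\in\partial J(x)$, and put $\Lambda(t)=\int_{t_0}^t\lambda$. For $t_1\ge t_0$, let

$$U=\{i\in S:\ \max_{[t_0,t_1]}|A_i^{\rm T}\Lambda|>\eta\}.$$

Assume $|U|\le m$. The steps below prove the claimed bound at $t_1$. They also show that at most $m$ indices have $\max_{[t_0,t_1]}|A_i^{\rm T}\Lambda|\ge\eta/2$. The set of times $t_1$ with $|U|\le m$ is then both open and closed in $[t_0,\infty)$, which proves the lemma.

*Step 1: the multiplier is small.* On $S'=S\setminus U$, uniqueness for the scalar equation gives $x_i=x_i(t_0)+A_i^{\rm T}\Lambda$ and $\xi_i=0$. By (20), $H=A_{S'}A_{S'}^{\rm T}\succeq\frac n2I$.

The penalty on $S'$ stays constant, so $\int_{t_0}^{t_1}\|\dot x\|^2\le2m$. Together with (5), this gives $\|\dot x\|^2\le2e^2m$. Since $\dot x_{S'}=A_{S'}^{\rm T}\lambda$,

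$$\|\lambda\|^2\le2\|\dot x\|^2/n\le Cm/n,\qquad \int_{t_0}^{t_1}\|\lambda\|^2\le4m/n.\tag{22}$$

*Step 2: small coordinates.* Let $V=\{i:|A_i^{\rm T}\lambda|>1/2\}$. Then $|V|\le4\|A_V^{\rm T}\lambda\|^2$, and $\|A_V^{\rm T}\lambda\|^2\le C(M+|V|\ell)\|\lambda\|^2$. Since $\ell\|\lambda\|^2=o(1)$,

$$\sum_i(|A_i^{\rm T}\lambda|-\tfrac12)_+\le\|A_V^{\rm T}\lambda\|^2\le CM\|\lambda\|^2.$$

By (22), the time integral of this quantity is at most $m$.

The function $\min\{|x_i|,\frac12\}$ has derivative at most $(|A_i^{\rm T}\lambda|-\frac12)_+$. Over $i\notin S'$, the initial values of these functions sum to at most $Cm$. Hence so do their maxima and their total variations.

Let $W$ consist of the indices outside $S'$ for which $|x_i|\ge1/2$ at some time in $[t_0,t_1]$. Let $Z$ consist of the other indices outside $S'$. Then $|W|\le Cm$, and $x_Z$ has total $\ell_1$ variation at most $Cm$.

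Write $\Delta_I$ for the increment over an interval $I$. By (21), every partition of $[t_0,t_1]$ satisfies

$$\sum_I\|\Delta_Ix_Z\|^2\le Cm,\qquad \sum_I\|A\Delta_Ix_Z\|^2\le C\ell m^2.\tag{23}$$

*Step 3: the path has polynomial length.* The times at which $\|\dot x\|\ge1/4$ contribute length at most $8m$. At the other times, (22) gives $\|\xi\|_\infty<1/2$, so no $|x_i|$ lies in $(0,\frac12]$.

Let $\Psi$ be the norm of the vector with entries $\min\{|x_i|,f(|x_i|)\}$. Always $0\le\Psi\le\sqrt N$ and $|\dot\Psi|\le\|\dot x\|$. At the slow times, the identity $\frac12f^2=\frac12-F$ gives $\Psi\dot\Psi=\|\dot x\|^2$. At those times also $\Psi\le\|\xi\|\le C\sqrt{N\ell}\,\|\dot x\|$, and therefore $\|\dot x\|\le C\sqrt{N\ell}\,\dot\Psi$.

Since $n\le CN\ell$, the total length is at most $C\sqrt{N\ell}(\sqrt N+m)\le N^2$. In particular, $\int_{t_0}^{t_1}\|\lambda\|\le N^2$.

*Step 4: chaining.* Bisect $[t_0,t_1]$ repeatedly into parts with equal $\int\|\lambda\|$. This produces partitions $\mathcal D_0,\dots,\mathcal D_D$, where $D=\lceil9\log_2N\rceil$. Put

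$$\Gamma=\max_k\Big(\sum_{I\in\mathcal D_k}\|\Delta_I\Lambda\|^2\Big)^{1/2}.$$

Let $\omega_i(I)$ be the oscillation of $A_i^{\rm T}\Lambda$ on $I$. Let $\omega_i'(I)\ge\omega_i(I)/2$ be its largest deviation from its value at the left endpoint. If $I$ has children $I_1,I_2$, then

$$\omega'_i(I)\le\max\{\omega_i'(I_1),\omega_i'(I_2)\}+|A_i^{\rm T}\Delta_{I_1}\Lambda|.$$

At level $D$, the square root of $\sum_{I,i}\omega_i'(I)^2$ is at most $\|A\|_FN^22^{-D/2}\le1/N$. Minkowski's inequality therefore gives, for every $k$ and every $V$ with $|V|\le Cm$,

$$\Big(\sum_{I\in\mathcal D_k}\sum_{i\in V}\omega_i(I)^2\Big)^{1/2}\le\Omega:=C\ell^{3/2}\sqrt m\,\Gamma+2/N.\tag{24}$$

*Step 5: the coordinates in $W$.* For $I=[t',t'']$, put $q_i(I)=|x_i(t')|-|x_i(t'')|$. The penalty only pulls toward zero, and it does not act when $|x_i|\ge1$. Hence

$$-\omega_i(I)\le q_i(I)\le1+\omega_i(I).$$

If $x_i$ vanishes somewhere in $I$, then $|x_i(t'')|\le\omega_i(I)$. So in all cases $|\Delta_Ix_i|\le|q_i(I)|+2\omega_i(I)$. Since $q_i$ is additive,

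$$|q_i(I_1)|+|q_i(I_2)|\le|q_i(I)|+4\omega_i(I).$$

Thus the $\ell_2$ norm of $(q_i(I))_{i\in W,\,I\in\mathcal D_k}$ is at most $C\sqrt m+\Omega$ at level zero, and it grows by at most $4\Omega$ per level. Consequently,

$$\Big(\sum_{I\in\mathcal D_k}\|\Delta_Ix_W\|^2\Big)^{1/2}\le C(\sqrt m+\ell\,\Omega).\tag{25}$$

*Step 6: closing the estimate.* Feasibility gives $H\Delta_I\Lambda=-A\Delta_Ix_W-A\Delta_Ix_Z$. By (20) and (23)–(25),

$$\Gamma\le Cm\sqrt\ell/n+(Cm\ell^3/n)\,\Gamma.$$

Since $m\ell^3/n\le1/\ell$, it follows that $\Gamma\le Cm\sqrt\ell/n$. Hence

$$\Omega\le C\ell^2m^{3/2}/n\le C\eta\sqrt m/\ell^2.$$

By (24) at level zero, there cannot be $\lceil m\rceil$ indices with oscillation at least $\eta/2$.

Finally, (23) and (25) bound the displacements on $Z$ and $W$ by $C\sqrt m$. The squared displacement on $S'$ is $\Lambda^{\rm T}H\Lambda\le2\|H\Lambda\|^2/n\le C\ell m^2/n\le m$. ∎

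### 4.8. Proof of Theorem 4

The flow is first compared with the flow for a single equation, and Lemma 3 is then applied. Every probabilistic statement below holds with probability tending to one. The exponents in $\ell^{O(1)}$ do not depend on $C_0$.

*Step 1: decoupling.* Put $Y=\|y\|$. Then $\frac12\sqrt MR\le Y\le2\sqrt MR$, so $Y\ge\frac12M\ell^{C_0}$.

Replace the action of $A$ on $x^*/R$ by a fresh Gaussian vector. The resulting matrix $\bar A$ is standard Gaussian and independent of $y$, and $\|A-\bar A\|\le2\sqrt M$. Rotate the rows so that $y=Ye_1$. Let $g^{\rm T}$ be the first row of $\bar A$, and let $G$ consist of the remaining rows. Change the signs of the coordinates so that $g\ge0$. The matrix $G$ is still Gaussian and independent of $(g,Y)$.

Standard bounds give $\max_ig_i\le2\sqrt\ell$, $N/2\le\|g\|^2\le2N$, and $\sigma_{\min}(A)\ge\sqrt N/2$. Let $\nu$ be $N$ times the half-normal law. Chernoff bounds on a grid of quantiles give, for every interval $I$,

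$$\tfrac12\nu(I)-C\ell\le\#\{i:g_i\in I\}\le2\nu(I)+C\ell.\tag{26}$$

*Step 2: the flow for one equation.* Start from $v(0)=p_0g$, where $p_0=Y/\|g\|^2$. Freeze each coordinate when it reaches zero. Let the positive coordinates evolve by

$$\dot v_i=\mu g_i-f(v_i),\qquad \mu=\frac{\sum_{v_j>0}g_jf(v_j)}{\sum_{v_j>0}g_j^2}\ge0.\tag{27}$$

This preserves $\langle g,v\rangle=Y$. A coordinate that is at least $1$ never decreases.

Let $\dot p=p+\mu$ with $p(0)=p_0$, and put $\gamma=(e^t-1)/p$. Every coordinate in $(0,1)$ equals $p(g_i-\gamma)$. Consider the window

$$\mathcal W(t)=(\gamma,\ \gamma+1/p).$$

Its right endpoint $e^t/p$ is non-increasing, so every positive coordinate has $g_i>\gamma$. Hence $\mu\gamma\le1$ and $\dot\gamma=(1-\mu\gamma)/p\ge0$. The windows are therefore nested. To their left $v_i=0$, and to their right $v_i\ge1$.

Frozen coordinates satisfy $\mu g_i\in[0,1]$. Thus $\dot v=\mu g-\tilde\xi$ with $\tilde\xi\in\partial J(v)$, and $\mu=\langle g,\tilde\xi\rangle/\|g\|^2\le2$. Integrating (27) gives

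$$v_i\le\min\{p,\ p_0+2t\}\,g_i,\qquad \|v\|^2\le(p_0+2t)Y.\tag{28}$$

Moreover, $p(1)\ge1/(8\sqrt\ell)$. Otherwise all $v_i\le1/4$ on $[0,1]$, which forces $\mu\ge3/(8\sqrt\ell)$ there, a contradiction.

*Step 3: comparison.* Let $d=x-v$. The residual satisfies

$$\|y-Av\|\le\|Gv\|+2\sqrt M\|v\|.\tag{29}$$

At any single time determined by $(g,Y)$, this is at most $4\sqrt M\|v\|$. Since $\|\Pi g\|\le2\sqrt M$, it follows that $\|d(0)\|\le Cp_0\sqrt M$.

In $\dot x=-\xi+A^{\rm T}\lambda$ one has $\|A^{\rm T}\lambda\|\le\sqrt N$, so $\|\lambda\|\le2$. Also $Ad=y-Av$ and $|\langle g,d\rangle|\le\|Ad\|+2\sqrt M\|d\|$. By (3),

$$\tfrac12\tfrac d{dt}\|d\|^2\le2\|d\|^2+4\|y-Av\|+4M.\tag{30}$$

Set $P=\ell^6$. There are two cases.

*Step 4: the case $p_0\ge P$.* If $|x_i(0)|<2$, then $g_i\le4/P$ or $|d_i(0)|\ge2p_0/P$. For large $C_0$, the number of such indices is at most $CN/P+CMP^2\le N/\ell^5$.

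Lemma 3 applies at $t_0=0$ with $\eta=1$, $m=N/\ell^5$, and $n=N/8$. It gives

$$\sup_t\|x(t)\|\le Cp_0\sqrt N\le C\sqrt{M/N}\,R\le R/\ell.$$

*Step 5: the case $p_0<P$.* Define $t_1$ by $p(t_1)=P$. By Step 2, $e^{t_1}\le\ell^{O(1)}$. Put

$$n=\nu((\gamma(t_1),\infty)),\qquad \eta=P^{-4},\qquad m=\eta n/\ell^5.$$

By (26) and (28), $Y\le4\ell P(2n+C\ell)$, so $n\ge Y/(9\ell P)$.

The half-normal hazard rate at $\gamma$ lies between $\sqrt{2/\pi}$ and $\gamma+1$, and $\gamma(t_1)\le2\sqrt\ell$. Hence the density of $\nu$ on $\mathcal W(t_1)$ lies between $n/2$ and $3\sqrt\ell\,n$. At time $t_1$, at most $3n$ coordinates are positive, and at least $n/3$ lie to the right of the window.

The next aim is to show that few coordinates remain near the edge of the flat part. During $[t_1,t_1+1]$ one has $p\le3P$. By (26), at least $cn/P$ coordinates then lie in $[\frac14,\frac12]$, and each of them has $g_i\ge1/(12P)$. Thus $\mu\ge c/(P^2\ell)$ on this interval. Every coordinate to the right of $\mathcal W(t_1)$ has $g_i\ge1/P$, so it exceeds $1+2\eta$ from time $t_1+1$ onward.

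Let $t_2=t_1+4\ln P$, so that $p(t_2)\ge P^5$. Define

$$S_0=\{i:v_i(t_2)\ge1+2\eta\},\qquad Q=\{i:0<v_i(t_2)<1+2\eta\}.$$

Then $n/3\le|S_0|\le3n$, and $g_i\in\mathcal W(t_1)$ for all $i\in Q$.

Regard the first equation in (27) as a scalar equation with a real parameter $g_i$. The gap between two positive solutions is non-decreasing, because $f$ is non-increasing. Compare coordinate $i$ with the solution whose parameter is the right endpoint $\gamma^+$ of $\mathcal W(t_2)$. If $i\in Q$ and $g_i>\gamma^+$, this gives $P(g_i-\gamma^+)\le2\eta$.

Hence the values $g_i$ with $i\in Q$ lie in a subinterval of $\mathcal W(t_1)$ of length at most $3\eta/P$. By (26), $|Q|\le m$.

*Step 6: entering the trap.* Combine (28)–(30), and use Markov's inequality for $\int\|Gv\|$ conditionally on $(g,Y)$. This gives $\|d(t)\|^2\le\ell^{O(1)}\sqrt{MY}$ for $t\le t_2+2$. Since $m\ge Y\ell^{-O(1)}$, a large enough $C_0$ ensures

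$$\|d(t)\|^2\le\eta^2m\quad(t\le t_2+2),\qquad M\ell^{20}\le m.\tag{31}$$

The set $S_0$ is independent of $G$ and indexes the largest entries of $g$. Therefore

$$\|g_{S_0}\|^2\ge|S_0|/2,\qquad G_{S_0}G_{S_0}^{\rm T}\succeq(|S_0|/2)I,\qquad \|G_{S_0}g_{S_0}\|=o(n).$$

Together with $\|A-\bar A\|\le2\sqrt M$, these give $A_{S_0}A_{S_0}^{\rm T}\succeq\frac n8I$.

Let $w$ be the feasible point supported on $S_0$ that is nearest to $v_{S_0}(t_2)$. By (20), (28), (29), and (31),

$$\|w-v_{S_0}(t_2)\|\le C\big(\sqrt{MPY}+m\sqrt\ell\big)/\sqrt n\le\sqrt m.$$

After $t_2$, (27) gives $\|\dot v\|^2\le|Q|\le m$. Hence $\|x(t)-w\|\le6\sqrt m$ on $[t_2,t_2+2]$.

By (3), $\frac12\frac d{dt}\|x-w\|^2\le J(w)-J(x)+\frac12\|x-w\|^2$. Integrating over $[t_2,t_2+1]$ gives

$$J(x(t_2+1))\le|S_0|/2+36m.$$

By (31), at each time in $[t_2,t_2+2]$, all but $m$ indices of $S_0$ satisfy $|x_i|\ge1+\eta$. Thus $J(x)\ge(|S_0|-m)/2$ on that interval.

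It follows that some $t_0\in[t_2+1,t_2+2]$ has $\|\dot x(t_0)\|^2\le37m$. At that time, the set $S$ of Lemma 3 satisfies $J(x_{S^c}(t_0))\le37m$ and, by (20), $A_SA_S^{\rm T}\succeq\frac n9I$.

Lemma 3 now applies with $n/9$ and $37m$ in place of $n$ and $m$. Since $m\le|S_0|\le\|v(t_2)\|^2\le2PY$, the lemma together with (28) and (31) gives

$$\sup_t\|x(t)\|\le C\sqrt{PY}\le R/\ell.\qquad∎$$

## 5. CONCLUSION

For noiseless Gaussian measurements and sublinear sparsity, small-step descent from the LS solution follows an explicit reduced flow on bounded time intervals. This determines its exact bounded-time recovery threshold for every fixed penalty in Definition 1 and every amplitude law of finite variance. The threshold improves monotonically with the non-convexity, by a factor of up to about $4.67$ for Gaussian amplitudes. For MCP under (13), the flow instead stalls forever. These results establish both regimes predicted by Chen and Gu.

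Three limits remain. Failure below the threshold is proved for all time only under the conditions of Theorem 3.3). The polylogarithmic range of $\beta$ between (12) and (13) is undecided, and the collapse is proved only for MCP. Finally, the error terms decay logarithmically, so the asymptotic constants should not be read as predictions for small systems.
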